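# Minimax Estimation of the Spectral Density of an Alpha Stable Signal Observed in Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A band-limited harmonizable symmetric α-stable process, with known $0<\alpha<2$, is sampled at $N$ equally spaced instants above the Nyquist rate. The smoothed Jackson periodogram tolerates a constant additive error, but it breaks down under white noise. We construct an estimator that tolerates a constant together with a noise of unknown law. The noise must be independent of the signal, and its tapered Fourier transforms must obey a known tail bound. For a Hölder density of order $s$ and sub-Gaussian white noise, the pointwise mean square error is $O((\log N/N)^{\alpha s/(2s+1)})$. In Gaussian white noise we prove that this rate is minimax, logarithm included. For that noise we also find the exact asymptotic minimax integrated risk over Sobolev ellipsoids of order $s>1$.

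**Keywords**—Spectral density, stable processes, additive noise, periodogram, minimax risk.

## I. INTRODUCTION

We study the harmonizable symmetric α-stable process

$$Z(t)=\int e^{itv}\,d\xi(v),\qquad 0<\alpha<2, \tag{1}$$

where $\xi$ is a complex stable process with independent isotropic increments [1], [2]. Its control measure has a density $\phi$, the spectral density, which vanishes outside $J=[-\Omega,\Omega]$. The sampling step $\tau$ satisfies $\tau\Omega<\pi$, so there is no aliasing. We choose the time unit so that $\tau=1$, and observe

$$X_k=Z(k)+a+\varepsilon_k,\qquad 0\le k<N. \tag{2}$$

Here $a$ is an unknown constant and the noise $\varepsilon\in\mathbb C^N$ is independent of $Z$. The index $\alpha$ and the band $J$ are known.

Smoothed periodograms for (1) were introduced in [3] for continuous time and studied in [4] for discrete time. Our starting point is [5], which treats (2) with $\varepsilon=0$. Assuming $\phi(0)=0$, its main theorem gives an asymptotically unbiased estimator of a power of $\phi$. For smoothness at most two and suitable bandwidths $N^{-c}$, $c<1/2$, it bounds the bias and gives the variance bound $O(N^{-2(1-2c)})$. The constant $a$ is estimated in [6], and the bandwidth is selected by cross-validation in [7]. The papers [8], [9] apply a kernel density estimator to the locations of the largest periodogram peaks.

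These works concern a path observed exactly or up to a constant. The weights of the Jackson periodogram have Euclidean norm of order $N^{1/\alpha-1/2}$, so Gaussian white noise of any fixed positive variance sends its mean to infinity. We know of no earlier rate or lower bound under random noise. We prove three results.

- Suppose that two tapered Fourier transforms of the noise exceed a known level $u$ with probability at most $1/N$, where $n=u^{-\alpha}\to\infty$ and $n\le N^{1-\beta}$ for some $\beta>0$. Then a Hölder density of any order $s$ can be estimated with mean square error $O(n^{-2s/(2s+1)})$ (Theorem 1). No condition on $\phi(0)$ is needed.
- For every such $u$, this rate is optimal over that class of noises (Theorem 2).
- In Gaussian white noise, we determine the exact asymptotic minimax risk over Sobolev ellipsoids of order $s>1$ (Theorem 3).

Several ideas are borrowed. Reading $\phi$ from peaks comes from [8]. Our correction of the peak count is an analytic form of simulation–extrapolation [10]. The order $(N/\log N)^{\alpha/2}$ is known for the Fisher information of a stable Lévy process masked by Brownian motion [11], [12], where the increments are independent. The lower bounds use truncated second moments, as in sparse detection [13], and the van Trees method [14]. The last step uses Pinsker's filter and prior [15].

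The rest of the paper has five sections. Section II constructs the periodogram and Section III smooths it. Section IV proves the lower bound, Section V gives the exact risk, and Section VI concludes.

## II. CONSTRUCTION OF A THRESHOLD PERIODOGRAM

Put $\mathbf e_v=(e^{ikv})_{0\le k<N}$. Let $\nu$ be the rotation invariant measure on $\mathbb C\setminus\{0\}$ with $\nu(|A|>x)=x^{-\alpha}$. By the series representation of (1) [2], we may write the vector $Z=(Z(k))_{0\le k<N}$ as

$$Z=\sum_i A_i\mathbf e_{V_i}. \tag{3}$$

The points $(A_i,V_i)$ form a Poisson process of intensity $\nu(dA)\phi(v)dv$, and are summed in decreasing order of $|A_i|$. This fixes the normalization of $\phi$. Other conventions multiply $\phi$ by a known constant.

We use two facts about a Poisson process $\mathcal P$ of intensity $\Theta$ [16, Theorems 4.1 and 18.7]. The Mecke formula states that $E\sum_{x\in\mathcal P}f(x,\mathcal P)=\int Ef(x,\mathcal P+\delta_x)\,\Theta(dx)$ for nonnegative or integrable $f$. The Poincaré inequality gives, for bounded measurable real $f$,

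$$\operatorname{Var}f(Z)\le\iint E\big[f(Z+A\mathbf e_v)-f(Z)\big]^2\,\nu(dA)\phi(v)\,dv. \tag{4}$$

Fix $R>0$, $0<\gamma\le1$ and $0<\beta<1$. In this section we assume

$$0\le\phi\le R,\qquad |\phi(v)-\phi(v')|\le R|v-v'|^\gamma\quad(v,v'\in J). \tag{5}$$

For a threshold $u=u_N$, put $n=u^{-\alpha}$, $\rho=n/N$ and $\delta=n^{-\gamma/(1+\gamma)}$. We require

$$n\to\infty,\qquad n\le N^{1-\beta}. \tag{6}$$

On average, $n\int\phi$ amplitudes in (3) exceed $u$, so $n$ acts as a sample size.

Fix also $0<\eta\le1/10$ and integers $r>2/\alpha$ and $m\ge1/\beta$. Throughout, $N$ is large. Constants and remainders may depend on the fixed parameters. They are uniform in $\phi$, the admissible noise, the frequency and the test function. Integrals in $dx$ are over $[-\pi,\pi]$ unless indicated.

### A. Kernels and peak detector

Let $\Delta_l(x)=l^{-1}\sum_{k=0}^{l-1}e^{ikx}$. For $|x|\le\pi$ we have $|\Delta_l(x)|\le\min(1,\pi/(l|x|))$ and $|1-\Delta_l(x)|\le l|x|$. With $L=\lfloor(1-\eta)N\rfloor$ and $l=\lfloor\eta N/r\rfloor$, define a pair of Jackson type kernels and the associated transform of $y\in\mathbb C^N$:

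$$H(x)=\big(\Delta_L(x)\Delta_l(x)^r,\ \Delta_l(x)^r\big)=\sum_{k=0}^{N-1}\hat H_ke^{ikx},\qquad d_\lambda y=\frac1u\sum_{k=0}^{N-1}\hat H_ke^{-ik\lambda}y_k\in\mathbb C^2 .$$

Thus $d_\lambda(uA\mathbf e_v)=AH(v-\lambda)$. The coefficients of each kernel are nonnegative and sum to one. They are at most $1/L$ for the first kernel and $1/l$ for the second, so $\sum|\hat H_k|^2\le C/N$.

Put $q(A)=\min(|A|,|A|^{1/r})$. Since $|H(x)|\le C(1+N|x|)^{-r}$ and $r\alpha>2$,

$$N\!\int|H(x)|^\alpha(1+N|x|)\,dx\le C,\qquad N\!\int\min(1,|AH(x)|)\,dx\le Cq(A),\qquad\int q^2d\nu<\infty. \tag{7}$$

Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[1+\eta,\infty]$. Define on $\mathbb C^2$

$$\chi(z)=\kappa^{-1}\vartheta(|z_1|^2)\big[1-\vartheta(|z_2/z_1|^2)\big],\qquad\kappa=N\!\int\big[1-\vartheta(|\Delta_L(x)|^{-2})\big]dx ,$$

with $\chi(z)=0$ for $|z_1|\le1$. The first cutoff detects an exceedance of the threshold, and the second rejects side lobes.

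The integrand defining $\kappa$ vanishes for $|x|>4/N$ and exceeds $1/2$ for $|x|\le c/N$. Hence $c\le\kappa\le8$. The second cutoff is smooth and homogeneous of degree zero away from the origin. Therefore each derivative of $\chi$ is bounded, uniformly in $N$.

Let $S_t$ be the Lévy process in $\mathbb C^2$, started at zero, with generator

$$\mathcal Lf(z)=\frac N2\iint\big[f(z+AH(x))+f(z-AH(x))-2f(z)\big]\,\nu(dA)\,dx .$$

**Lemma 1.** Let $f$ be smooth and bounded, with bounded derivatives.

(i) $\|\mathcal Lf\|_{C^k}\le C_k\|f\|_{C^{k+2}}$.

(ii) Extend $\phi$ periodically from $[-\pi,\pi]$. For $z\in\mathbb C^2$ and $t\ge0$,

$$|Ef(z+d_\lambda Z)-Ef(z+S_{\rho t})|\le C\rho\|f\|_{C^2}\,N\!\int|H(x)|^\alpha|\phi(\lambda+x)-t|\,dx .$$

(iii) There are constants $0<w_0\le w_1$ such that $|\mathcal L\chi|\le w_1$ everywhere and $\mathcal L\chi(z)\ge w_0$ for $|z|\le1$.

(iv) The function $\mu(A)=N\int\chi(AH(x))dx$ takes values in $[0,1]$, and

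$$w:=\mathcal L\chi(0)=\int\mu\,d\nu\ge\Big(\frac{1-4\eta}{1+\eta}\Big)^\alpha .$$

*Proof.* (i) The second difference is at most $C\|f\|_{C^2}\min(1,|AH(x)|^2)$. Its $\nu$-integral is at most $C\|f\|_{C^2}|H(x)|^\alpha$. Use (7), and note that $\mathcal L$ commutes with differentiation.

(ii) Replacing $A$ by $uA$ multiplies $\nu$ by $n$. Hence $S_{\rho t}$ has the law that $d_\lambda Z$ would have for the constant density $t$ on $[-\pi,\pi]$. Each of the two variables is, in law, a term of density $\min(\phi,t)$ plus an independent term of density $(\phi-t)_\pm$. By Dynkin's formula and the bound in (i), adding the latter term changes the expectation by at most the stated amount.

(iii) The upper bound follows from (i). For $|z|\le1$ we have $\chi(z)=0$, so the integrand in $\mathcal L\chi(z)$ is nonnegative. Moreover $\chi(z\pm AH(x))\ge1/16$ when $|x|\le c/N$ and $|A|\ge C$, for $c$ small and $C$ large.

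(iv) We have

$$\chi(AH(x))=\kappa^{-1}\vartheta\big(|A\Delta_L(x)\Delta_l(x)^r|^2\big)\big[1-\vartheta(|\Delta_L(x)|^{-2})\big],$$

so $0\le\mu\le1$. Where the bracket is nonzero, $|\Delta_L|^2\ge1/(1+\eta)$ and $|x|\le4/N$, whence $|\Delta_l|^r\ge1-4\eta$. Thus $\mu(A)=1$ for $|A|\ge(1+\eta)/(1-4\eta)$. ∎

### B. The periodogram

Divide $J$ into $\lceil n^{1/(1+\gamma)}\rceil$ intervals $B_j$ of equal length $b$. Then $b^\gamma\asymp1/(nb)\asymp\delta$. For $y\in\mathbb C^N$, define $T_j(y)\in\mathbb R^{m+1}$ by

$$T_{j,k}(y)=\frac{\rho^{k-1}}b\int_{B_j}\mathcal L^k\chi(d_\lambda y)\,d\lambda,\qquad0\le k\le m .$$

The entry $T_{j,0}$ is a normalized peak count. The other entries describe its mean response when a stable signal of constant density is added to $y$. We extrapolate this response backwards, to find the density whose removal would leave no peaks.

For $T\in\mathbb R^{m+1}$ let $P_T(x)=\sum_{k=0}^mT_k(-x)^k/k!$, and consider the compact set

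$$\mathcal K=\{(tw',w',0,\dots,0):\ 0\le t\le R+1,\ w_0/2\le w'\le w_1\}.$$

For $T$ near $\mathcal K$, we have $P_T'\le-w_0/4$ on $[-1,R+2]$, and $P_T$ has exactly one zero there. This zero is a smooth function of $T$. Fix $\Psi\in C_c^\infty(\mathbb R^{m+1})$, independent of $N$, which equals it on a neighborhood $\mathcal U$ of $\mathcal K$. Then

$$|\Psi(T)-x|\le C|P_T(x)|\qquad(T\in\mathcal U,\ -1\le x\le R+2). \tag{8}$$

The periodogram, and its integral against a bounded real function $g$, are

$$I(\lambda;y)=\Psi(T_j(y))\quad(\lambda\in B_j),\qquad F_g(y)=\int_Jg(\lambda)I(\lambda;y)\,d\lambda .$$

Let $\bar g$ be the step function of block averages of $g$. Then $F_g=F_{\bar g}$ and $\|\bar g\|_2\le\|g\|_2$.

**Lemma 2.** For every fixed $y\in\mathbb C^N$,

$$\operatorname{Var}T_{j,k}(Z+y)\le C\delta,\qquad\operatorname{Var}F_g(Z+y)\le C\|g\|_2^2/n .$$

If $|a|\le R$, then

$$|F_g(y+a\mathbf e_0)-F_g(y)|\le C\|g\|_\infty\,n^{1/(r\alpha)-1}. \tag{9}$$

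*Proof.* Put $y'=y+uA\mathbf e_v$. The functions $\mathcal L^k\chi$ and $\Psi$ are bounded and Lipschitz. Hence

$$|T_j(y')-T_j(y)|\le\frac C{nb}\int_{B_j}N\min(1,|AH(v-\lambda)|)\,d\lambda\le C\delta\, q(A), \tag{10}$$

$$|F_g(y')-F_g(y)|\le\frac Cn\int_J|\bar g(\lambda)|\,N\min(1,|AH(v-\lambda)|)\,d\lambda .$$

Taking $A=a/u$ and $v=0$ gives (9).

By (7) and Young's inequality on the circle, the last bound has $L^2(dv)$ norm at most $C\|g\|_2q(A)/n$. It does not depend on $y$. Thus (4), after rescaling the amplitude by $u$, gives

$$\operatorname{Var}F_g(Z+y)\le nR\,\frac{C\|g\|_2^2}{n^2}\int q^2d\nu .$$

The same argument applies to $T_{j,k}$, with $1_{B_j}/b$ in place of $\bar g$. ∎

The next lemma shows that the contributions of signal and noise add, up to an error $O(\delta)$.

**Lemma 3.** Let $\varepsilon$ be independent of $Z$, possibly nonrandom. Suppose that

$$p:=ET_{j,0}(\varepsilon)\le w_0/8,\qquad w':=ET_{j,1}(\varepsilon)\ge w_0/2 .$$

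There is $\zeta\in[0,4p/w_0]$, determined by $ET_j(\varepsilon)$, such that $\bar T=ET_j(Z+\varepsilon)$ satisfies, for all $\lambda\in B_j$,

$$\bar T=(p+w'\phi(\lambda),w',0,\dots,0)+O(\rho+\delta),\qquad\Psi(\bar T)=\phi(\lambda)+\zeta+O(\delta).$$

*Proof.* For $t\ge0$ set

$$U(t)=\frac1{\rho b}\int_{B_j}E\chi(d_v\varepsilon+S_{\rho t})\,dv,$$

with $S$ independent of $\varepsilon$. Each differentiation in $t$ applies $\rho\mathcal L$ to the integrand. So $U^{(k)}(0)=ET_{j,k}(\varepsilon)$ for $k\le m$, and $|U^{(k)}|\le C\rho^{k-1}$ for $k\le m+1$.

Take $t=\phi(\lambda)$. If $v\in B_j$ and $v+x\in J$, then $|\phi(v+x)-t|\le R(b+|x|)^\gamma$. For fixed $x$, the set of $v\in J$ with $v+x\notin J$ has measure at most $|x|$. Lemma 1(ii) and (7) therefore give

$$|\bar T_k-U^{(k)}(t)|\le C\big(b^\gamma+N^{-\gamma}+(Nb)^{-1}\big)\le C\delta .$$

With the bounds on $U^{(k)}$, this proves the first assertion. Since $0\le p/w'\le1/4$, it also shows that $\bar T\in\mathcal U$.

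Let $\Pi$ be the Taylor polynomial of degree $m$ of $U$ at $0$. We have $\Pi(0)=p$, and $\Pi'=w'+O(\rho)\ge w_0/4$ on $[-1,0]$. So $\Pi$ has a unique zero $-\zeta$ there, and $\zeta\le4p/w_0\le1/2$.

For $k\le m$ we have $U^{(k)}(t)=\Pi^{(k)}(t)+O(\rho^m)$, and $\rho^m\le1/N\le\delta$. Hence

$$P_{\bar T}(t+\zeta)=\sum_{k=0}^m\Pi^{(k)}(t)\frac{(-t-\zeta)^k}{k!}+O(\delta)=\Pi(-\zeta)+O(\delta)=O(\delta).$$

Now apply (8). ∎

Since $\Psi$ has bounded second derivatives, every bounded random vector $T$ satisfies

$$|E\Psi(T)-\Psi(ET)|\le C\sum_k\operatorname{Var}T_k. \tag{11}$$

## III. SMOOTHED PERIODOGRAM

For $s>0$ put $k_s=\lceil s\rceil-1$. Let $\Sigma(s,R)$ be the class of nonnegative $\phi$, zero outside $J$, whose derivatives on $J$ of orders $0,\dots,k_s$ are bounded by $R$, the last being Hölder of order $s-k_s$ with constant $R$. These functions satisfy (5) with $\gamma=\min(s,1)$, and we use this value of $\gamma$.

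Let the spectral window $W$ be bounded and supported in $[-1,1]$, with $\int W=1$ and $\int x^kW(x)dx=0$ for $1\le k\le k_s$. Define

$$\hat\phi_N(\lambda)=\frac1h\int_JW\Big(\frac{\lambda-v}h\Big)I(v;X)\,dv .$$

Apart from independence of $Z$, the only hypothesis on the noise is

$$\sup_{\lambda\in J}P(|d_\lambda\varepsilon|>1)\le1/N. \tag{12}$$

**Theorem 1.** Assume (6). Let $|\lambda|<\Omega$, $h\to0$ and $nh\ge n^{2/(r\alpha)}$. The following bounds hold uniformly over $\phi\in\Sigma(s,R)$, $|a|\le R$, and noises independent of $Z$ that satisfy (12).

(i) The estimator is asymptotically unbiased:

$$|E\hat\phi_N(\lambda)-\phi(\lambda)|\le C\Big(h^s+\delta+\frac{n^{1/(r\alpha)}}{nh}\Big).$$

(ii) $\operatorname{Var}\hat\phi_N(\lambda)\le C\big((nh)^{-1}+\delta^2\big)$. The term $\delta^2$ is absent if $\varepsilon$ is nonrandom.

(iii) If $r\ge(2s+1)/(\alpha s)$ and $h=n^{-1/(2s+1)}$, then

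$$E|\hat\phi_N(\lambda)-\phi(\lambda)|^2\le Cn^{-2s/(2s+1)} .$$

*Proof.* Put $Y=Z+\varepsilon$ and condition on $\varepsilon$. Let $\pi_j$ be the proportion of $B_j$ on which $|d_v\varepsilon|>1$. By the definition of $\chi$ and Lemma 1(iii),

$$T_{j,0}(\varepsilon)\le C\pi_j/\rho,\qquad T_{j,1}(\varepsilon)\ge w_0-2w_1\pi_j .$$

If $\pi_j/\rho$ is below a small constant, Lemmas 2 and 3 and (11) give

$$\big|E[I(v;Y)\mid\varepsilon]-\phi(v)\big|\le C\big(\delta+\min(1,\pi_j/\rho)\big),\qquad v\in B_j .$$

Otherwise this inequality holds because $\Psi$ and $\phi$ are bounded. By (12),

$$E\min(1,\pi_j/\rho)^2\le E\pi_j/\rho\le1/n\le\delta^2 .$$

Minkowski's inequality and Lemma 2 now yield, for every bounded $g$,

$$E\Big(E[F_g(Y)\mid\varepsilon]-\int g\phi\Big)^2\le C\|g\|_1^2\delta^2,\qquad E\operatorname{Var}(F_g(Y)\mid\varepsilon)\le\frac{C\|g\|_2^2}n. \tag{13}$$

Take $g(v)=h^{-1}W((\lambda-v)/h)$. Then $\|g\|_1\le C$ and $\|g\|_2^2\le C/h$, and Taylor's formula gives $|\int g\phi-\phi(\lambda)|\le Ch^s$. By (9),

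$$|\hat\phi_N(\lambda)-F_g(Y)|\le Cn^{1/(r\alpha)}/(nh)\le C(nh)^{-1/2}.$$

Together with (13), this proves (i) and (ii). For nonrandom $\varepsilon$, the conditional mean contributes no variance.

The choices in (iii) satisfy $nh\ge n^{2/(r\alpha)}$. Also $\gamma/(1+\gamma)>s/(2s+1)$, so $\delta=o(h^s)$. Thus (iii) follows from (i) and (ii). ∎

**Examples.**

1. Let the errors be independent, centered and uniformly sub-Gaussian, or uniformly bounded martingale differences, or centered Gaussian with covariance matrix of bounded norm. Then $d_\lambda\varepsilon$ is sub-Gaussian with variance parameter $O(1/(Nu^2))$. So (12) holds for $u=C\sqrt{\log N/N}$ with $C$ large. The mean square error is $O((\log N/N)^{\alpha s/(2s+1)})$.

2. Let the errors be centered Gaussian with covariances $O((1+|j-k|)^{-p})$, $0<p<1$. Then $E|d_\lambda\varepsilon|^2\le CN^{-p}/u^2$, and the theorem applies with $n\asymp(N^p/\log N)^{\alpha/2}$.

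3. If $\varepsilon=0$, as in [5], we may take $n=N^{1-\beta}$ with $\beta$ arbitrarily small. For $h=N^{-c}$, $1/3<c<1/2$, and $r$ large, the variance is $O(N^{-1+c+\beta})$. This is of smaller order than the bound $N^{-2(1-2c)}$ of [5] as soon as $\beta<3c-1$.

**Remark.** A second-order condition cannot replace (12). Let $\varepsilon$ be an independent series of the form (3), with intensity $1_{\{|A|\le1\}}\nu(dA)(R-\phi(v))dv$ on $J$. This noise is centered and stationary, and has a bounded power spectral density. The law of $X$ then depends on $\phi$ only through the points with $|A|>1$. With probability at least $e^{-2\Omega R}$ there are none. So no estimator is consistent for all these pairs of signal and noise.

## IV. OPTIMALITY OF THE RATE

By Gaussian white noise of variance $\sigma^2$ we mean independent circular complex Gaussian errors with $E|\varepsilon_k|^2=\sigma^2$. The next lemma shows that, below an explicit threshold, the sinusoids carry negligible information, even collectively. The variance may depend on $N$.

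**Lemma 4.** Let $a=0$, and let $\varepsilon$ be Gaussian white noise of variance $\sigma^2$. Suppose that $\rho\to0$ and that $t=\sqrt N\,u/\sigma$ satisfies

$$1\le t^2\le(1-\eta)\log(1/\rho).$$

Let $\phi\le R$ be bounded away from zero on $J$, and let $g$ be bounded and supported in $J$. For every bounded measurable real $f$, the map $\theta\mapsto E_{\phi+\theta g}f(X)$ is $C^1$ near $0$, and

$$\Big(\frac d{d\theta}E_{\phi+\theta g}f(X)\Big|_{\theta=0}\Big)^2\le(1+o(1))\,n\Big(\int_J\frac{g^2}\phi\Big)\operatorname{Var}_\phi f(X),$$

uniformly in $f$, $g$ and $\phi$.

*Proof.* The function $Ef(\,\cdot+\varepsilon)$ is smooth with bounded derivatives. For small $\theta_0$ and $|\theta|<\theta_0$, split the signal into independent parts with densities $\phi-\theta_0|g|$, $(\theta_0+\theta)g_+$ and $(\theta_0-\theta)g_-$. The last two are Lévy processes evaluated at times $\theta_0\pm\theta$. Dynkin's formula shows that the map is $C^1$, with derivative at zero

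$$\int_Jg(v)\int E\Big[\frac{f(X+A\mathbf e_v)+f(X-A\mathbf e_v)}2-f(X)\Big]\nu(dA)\,dv. \tag{14}$$

We shall write (14) as $E[f(X)(\Xi_1+\Xi_2)]$, with $\Xi_1$ and $\Xi_2$ centered.

Substitute $A=\sigma z/\sqrt N$, so that $\nu(dA)=nt^\alpha\nu(dz)$. The variables

$$G_v=\frac1{\sigma\sqrt N}\sum_k\varepsilon_ke^{-ikv}$$

are standard complex Gaussian, with $|EG_v\bar G_{v'}|=|\Delta_N(v-v')|$. Shifting $\varepsilon$ by $A\mathbf e_v$ shifts $G_v$ by $z$. The likelihood ratio of this shift is $\mathcal E_z(G_v)$, where

$$\mathcal E_z(G)=\exp\big(2\operatorname{Re}(\bar zG)-|z|^2\big).$$

Put $y=(\log(1/\rho))^{1/4}$. Call $(z,v)$ *visible* if $|z|>t$, or if $1<|z|\le t$ and $|G_v|>y$.

*Visible points.* Let $\Xi_1$ be the sum of $g(V_i)/\phi(V_i)$ over the visible points of (3), centered conditionally on $\varepsilon$. The visible set is symmetric in $z$, has finite intensity, and depends only on $\varepsilon$. By the Mecke formula given $\varepsilon$, its contribution to (14) is $E[f(X)\Xi_1]$. The variance formula for Poisson sums and $P(|G_v|>y)=e^{-y^2}$ give

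$$E\Xi_1^2\le n\big(1+t^\alpha e^{-y^2}\big)\int_J g^2/\phi .$$

*Other points.* By the Gaussian change of measure, their contribution is $E[f(X)\Xi_2]$, where $\Xi_2=nt^\alpha\int_Jg(v)\Phi(G_v)dv$ and

$$\Phi(G)=\int_{|z|\le1}\Big[\frac{\mathcal E_z(G)+\mathcal E_{-z}(G)}2-1\Big]\nu(dz)+\int_{1<|z|\le t}\Big[\mathcal E_z(G)1_{\{|G-z|\le y\}}-1_{\{|G|\le y\}}\Big]\nu(dz).$$

For standard complex Gaussian $G$, both brackets are centered. The first has second moment $\cosh(2|z|^2)-1\le C|z|^4$. For the second,

$$E\big[\mathcal E_z(G)^21_{\{|G-z|\le y\}}\big]=E\big[\mathcal E_z(G+z)1_{\{|G|\le y\}}\big]\le e^{t^2+2ty}.$$

The integrals therefore converge in $L^2$, and $E\Phi(G)^2\le Ce^{t^2+2ty}$.

The function $\Phi$ is centered and radial, so its Hermite expansion on $\mathbb R^2$ has no terms of degree below two. By radiality we may take the correlation of $G_v$ and $G_{v'}$ to be $|\Delta_N(v-v')|$. Mehler's formula gives

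$$|E\Phi(G_v)\Phi(G_{v'})|\le|\Delta_N(v-v')|^2\,E\Phi(G)^2 .$$

Since $\int|\Delta_N|^2dx=2\pi/N$, we obtain

$$E\Xi_2^2\le Cn\rho\,t^{2\alpha}e^{t^2+2ty}\|g\|_2^2 .$$

Finally, $t\le y^2$ and $y\to\infty$, so

$$t^\alpha e^{-y^2}\le y^4e^{-y^2}\to0,\qquad\rho\,t^{2\alpha}e^{t^2+2ty}\le y^8e^{-\eta y^4+2y^3}\to0 .$$

As $\|g\|_2^2\le R\int_J g^2/\phi$, the Cauchy–Schwarz inequality completes the proof. ∎

We use the van Trees inequality [14] in the following form.

**Lemma 5.** Suppose that, on a compact interval and for all bounded $f$, the map $\theta\mapsto E_\theta f$ is $C^1$ and $(\partial_\theta E_\theta f)^2\le\mathcal I\operatorname{Var}_\theta f$. Let $p$ be a $C^1$ probability density on $\mathbb R$, supported in that interval, with $\mathcal J=\int p'^2/p<\infty$. Then every estimator satisfies

$$\int E_\theta(\hat\theta-\theta)^2p(\theta)\,d\theta\ge1/(\mathcal I+\mathcal J).$$

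*Proof.* By projection onto the interval we may assume that $\hat\theta$ is bounded. Put $M(\theta)=E_\theta\hat\theta$. Integration by parts gives

$$1=\int M'p+\int(M-\theta)p'\le\Big(\mathcal I\int p\operatorname{Var}_\theta\hat\theta\Big)^{1/2}+\Big(\mathcal J\int p\,(M-\theta)^2\Big)^{1/2}.$$

Apply the Cauchy–Schwarz inequality to the two terms. ∎

**Theorem 2.** Assume (6), and fix $c_1>0$ and $|\lambda|<\Omega$. Let $a=0$, and let $\varepsilon$ be Gaussian white noise of known variance $c_1Nu^2/\log N$. Then

$$\inf_{\hat\phi}\sup_{\phi\in\Sigma(s,R)}E|\hat\phi(\lambda)-\phi(\lambda)|^2\ge c\,n^{-2s/(2s+1)},$$

where the infimum is over all estimators. For small $c_1$ this noise satisfies (12), so the rate of Theorem 1(iii) is optimal over its class of noises. In Gaussian white noise of fixed positive variance, the minimax mean square error has exact order $(\log N/N)^{\alpha s/(2s+1)}$.

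*Proof.* Apply Lemma 4 with the threshold $(c_1\beta/2)^{1/2}u$. This changes $n$ by a constant factor. It gives $t^2=(\beta/2)\log N$ and $\log(1/\rho)\ge\beta\log N-O(1)$, so the hypothesis of the lemma holds.

Let $h=n^{-1/(2s+1)}$ and $g(v)=g_0((v-\lambda)/h)$, where $g_0\in C_c^\infty(-1,1)$ and $g_0(0)=1$. For $|\theta|\le ch^s$ with $c$ small, the density $(R/2)1_J+\theta g$ belongs to $\Sigma(s,R)$ and is at least $R/4$ on $J$. Its value at $\lambda$ is $R/2+\theta$. Lemma 5 applies with $\mathcal I\le Cnh$ and, for a rescaled fixed prior, $\mathcal J\le Ch^{-2s}$. This proves the lower bound.

Condition (12) for small $c_1$ follows from $E|d_\lambda\varepsilon|^2\le Cc_1/\log N$ and the Gaussian tail. For fixed variance, take $u=C\sqrt{\log N/N}$ and use Example 1. ∎

## V. EXACT RISK IN GAUSSIAN NOISE

Let $\psi_0=(2\Omega)^{-1/2}$ and $\psi_k(v)=\Omega^{-1/2}\cos(k\pi(v+\Omega)/(2\Omega))$, $k\ge1$, be the cosine basis of $L^2(J)$. Let $\mathcal S(s,Q,M)$ be the class of $\phi=\sum_{k\ge0}\theta_k\psi_k$ on $J$ such that

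$$\phi\ge0,\qquad\int_J\phi\le M,\qquad\sum_{k\ge1}\Big(\frac{k\pi}{2\Omega}\Big)^{2s}\theta_k^2\le Q .$$

To reach the exact constant we use a lower threshold than (12) allows. False peaks then create a bias. For white noise this bias does not depend on the frequency, so it affects only $\theta_0$.

**Lemma 6.** Assume (5) and fix $\sigma>0$. Take $\beta=1-\alpha/2$ and

$$u^2=(1+\eta)\beta\sigma^2(\log N)/L .$$

Let $Y=Z+\varepsilon$, where $\varepsilon$ is Gaussian white noise of variance at most $\sigma^2$. There is a number $\zeta$, independent of $\lambda\in J$, such that

$$EI(\lambda;Y)=\phi(\lambda)+\zeta+O(\delta).$$

Moreover, with $w$ as in Lemma 1(iv),

$$\operatorname{Var}F_g(Y)\le\frac1{nw}\int_Jg^2\phi+o(1/n)\,\|g\|_2^2 .$$

*Proof.* *Step 1: the noise alone.* Here $\rho\asymp N^{-\beta}(\log N)^{-\alpha/2}$, so (6) holds. The law of $d_\lambda\varepsilon$ does not depend on $\lambda$, and $E|d_\lambda\varepsilon|^2\le C/\log N$. Its first coordinate has variance at most $\sigma^2/(Lu^2)$. That coordinate therefore exceeds one in modulus with probability at most $N^{-(1+\eta)\beta}=o(\rho)$.

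Thus Lemma 3 applies with $p=o(1)$, $w'=w+o(1)$, and the same $\zeta$ for all blocks. Lemma 1(ii) with $t=0$, applied to $|z|^2/(1+|z|^2)$ and to $|\nabla\chi|^2$, also gives

$$E\min(1,|d_\lambda Y|^2)=o(1),\qquad E|\nabla\chi(d_\lambda Y)|^2\le C\rho. \tag{15}$$

*Step 2: variance due to the noise.* The derivative of $F_g$ at $y$ in the direction $y'$ is at most

$$C\int_J|\bar g(\lambda)|\big(\rho^{-1}|\nabla\chi(d_\lambda y)|+1\big)|d_\lambda y'|\,d\lambda$$

in absolute value. Parseval's identity gives $\int_J|d_\lambda y'|^2d\lambda\le C|y'|^2/(Nu)^2$. By Cauchy–Schwarz and (15),

$$E|\nabla F_g(Y)|^2\le\frac{C\|g\|_2^2}{N^2u^2\rho}\le\frac{C\|g\|_2^2}{n\log N}.$$

The Gaussian Poincaré inequality $\operatorname{Var}f(\varepsilon)\le\sigma^2E|\nabla f(\varepsilon)|^2$ and Jensen's inequality yield

$$\operatorname{Var}E[F_g(Y)\mid\varepsilon]\le C\|g\|_2^2/(n\log N). \tag{16}$$

The same computation applies to $T_{j,k}$, with $1_{B_j}/b$ in place of $\bar g$. With Lemma 2 it gives $\operatorname{Var}T_{j,k}(Y)\le C\delta$. Lemma 3 and (11) now prove the formula for the mean. We also obtain, for $\lambda\in B_j$,

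$$E|T_j(Y)-T^*|^2=o(1),\qquad T^*=(w\phi(\lambda),w,0,\dots,0). \tag{17}$$

*Step 3: variance due to the signal.* Put $Y'=Y+uA\mathbf e_v$. Let $c_{j,k}$ be the average of $\partial_k\Psi$ over the segment from $T_j(Y)$ to $T_j(Y')$. Then

$$n\big[F_g(Y')-F_g(Y)\big]=N\int_J\bar g(\lambda)\Big[\frac{\chi(AH(v-\lambda))}w+\Gamma(A,v,\lambda)\Big]d\lambda, \tag{18}$$

where, for $\lambda\in B_j$ and $z=AH(v-\lambda)$,

$$\Gamma=\sum_{k=0}^m\rho^kc_{j,k}\big[\mathcal L^k\chi(d_\lambda Y+z)-\mathcal L^k\chi(d_\lambda Y)\big]-\frac{\chi(z)}w .$$

Boundedness and the Lipschitz property give $|\Gamma|\le C\min(1,|z|)$.

Near $\mathcal K$ we have $\Psi(T_0,T_1,0,\dots,0)=T_0/T_1$, so $\partial_0\Psi(T^*)=1/w$. By (10) and (17), $c_{j,0}-1/w$ has $L^2(P)$ norm $o(1)(1+q(A))$. By (15), the bracket with $k=0$ differs from $\chi(z)$ by $o(1)$ in $L^2(P)$. The terms with $k\ge1$ are $O(\rho)$. Hence $\|\Gamma\|_{L^2(P)}\le o_N(1+q(A))$ for a single sequence $o_N\to0$.

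By the inequalities of Minkowski and Young, the part of (18) containing $\Gamma$ has $L^2(P\otimes dv)$ norm at most

$$C\|g\|_2\int_{\mathbb R}\min\big\{o_N(1+q(A)),\ 1,\ |A|(1+|x|)^{-r}\big\}\,dx .$$

This integral tends to zero for each $A$ and is at most $Cq(A)$. By (7) and dominated convergence, it tends to zero in $L^2(\nu)$.

For the other part of (18), note that $\chi(AH(v-\lambda))=0$ when $v,\lambda\in J$ and $|v-\lambda|>4/N$. Cauchy–Schwarz and (5) give

$$\int_J\Big(N\int_J\bar g(\lambda)\chi(AH(v-\lambda))\,d\lambda\Big)^2\phi(v)\,dv\le\mu(A)^2\int_J\bar g^2(\phi+CN^{-\gamma}).$$

Moreover $\int\bar g^2\phi\le\int g^2\phi+Cb^\gamma\|g\|_2^2$, and $\int\mu^2d\nu\le w$. Applying (4) conditionally on $\varepsilon$, we get

$$E\operatorname{Var}(F_g(Y)\mid\varepsilon)\le\frac1{nw}\int_J g^2\phi+o(1/n)\|g\|_2^2 .$$

Adding (16) completes the proof. ∎

**Theorem 3.** Fix $s>1$, $Q,M,\sigma>0$ and $a_0\ge0$, and put

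$$n_*=\Big(\frac{2N}{(2-\alpha)\sigma^2\log N}\Big)^{\alpha/2}.$$

With the normalization (3), as $N\to\infty$,

$$\inf_{\hat\phi}\ \sup\ E\int_J(\hat\phi-\phi)^2\ \sim\ \mathcal R_N:=\big((2s+1)Q\big)^{\frac1{2s+1}}\Big(\frac{sM}{\pi(s+1)n_*}\Big)^{\frac{2s}{2s+1}} .$$

The supremum is over $\phi\in\mathcal S(s,Q,M)$, $|a|\le a_0$, and Gaussian white noises of variance at most $\sigma^2$. The same equivalent holds when $a=0$ and the variance is known to equal $\sigma^2$.

*Proof.* Define

$$\Lambda^{2s+1}=\frac{\pi(s+1)(2s+1)Qn_*}{sM},\qquad x_k=\frac{k\pi}{2\Omega\Lambda},\qquad\ell_k=(1-x_k^s)_+,\qquad D=\frac M{2\Omega n_*}.$$

Then $\mathcal R_N=sM\Lambda/(\pi(s+1)n_*)$. Direct computation and Riemann sums give

$$Q\Lambda^{-2s}=\frac{\mathcal R_N}{2s+1},\qquad D\sum_{k\ge1}\ell_k^2\sim\frac{2s\,\mathcal R_N}{2s+1},\qquad D\sum_{k\ge1}\ell_k\sim\mathcal R_N,\qquad\Lambda^{2s}D\sum_{k\ge1}x_k^s\ell_k\to Q. \tag{19}$$

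*Upper bound.* Since $s>1$, we can choose $\gamma$ with $s/(s+1)<\gamma<\min(1,s-1/2)$. By Cauchy–Schwarz, $\sum k^\gamma|\theta_k|$ is bounded on the class. So (5) holds for some $R\ge a_0$.

Use the periodogram of Lemma 6. Then $n\asymp n_*$ and $\delta^2=o(\mathcal R_N)$. Set

$$\tilde\phi=\hat\theta_0\psi_0+\sum_{k\ge1}\ell_kF_{\psi_k}(X)\psi_k .$$

Here $\hat\theta_0$ is $F_{\psi_0}(X)$ computed with the larger threshold of Example 1. By (9) and (13), its mean square error is $O(\delta^2+1/n_*)=o(\mathcal R_N)$.

For $k\ge1$ write

$$F_{\psi_k}(X)=\theta_k+\big[F_{\psi_k}(Y)-EF_{\psi_k}(Y)\big]+r_k .$$

The constant $\zeta$ is orthogonal to $\psi_k$. So Lemma 6, Bessel's inequality and (9) give

$$\sum_{k\ge1}\ell_k^2r_k^2\le C\delta^2+C\Lambda n^{2/(r\alpha)-2}=o(\mathcal R_N).$$

Furthermore,

$$\int_J\psi_k^2\phi=\frac1{2\Omega}\int_J\phi+\frac{\theta_{2k}}{2\sqrt\Omega}\le\frac M{2\Omega}+Ck^{-s},\qquad\sum_{k\ge1}(1-\ell_k)^2\theta_k^2\le Q\Lambda^{-2s}.$$

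The variance bound of Lemma 6 therefore yields

$$\sup E\|\tilde\phi-\phi\|_2^2\le Q\Lambda^{-2s}+\frac{n_*}{nw}\,D\sum_{k\ge1}\ell_k^2+o(\mathcal R_N).$$

By Lemma 1(iv) and the choice of $u$,

$$\limsup_{N\to\infty}\frac{n_*}{nw}\le\Big(\frac{1+\eta}{1-\eta}\Big)^{\alpha/2}\Big(\frac{1+\eta}{1-4\eta}\Big)^\alpha .$$

Use (19) and let $\eta\to0$.

*Lower bound.* Take $a=0$ and variance $\sigma^2$. Let $\omega_k$ be independent variables with a common compactly supported $C^1$ density, second moment one, and Fisher information at most $1+\eta$. A smoothly truncated and rescaled normal density will do.

Put $\theta_0=M/\sqrt{2\Omega}$. For $\eta\le x_k<1$ put

$$\theta_k=\sqrt{D_k}\,\omega_k,\qquad D_k=(1-\eta)D(x_k^{-s}-1),$$

and let the other coefficients vanish. On the support of this prior,

$$\sup_J|\phi-M/(2\Omega)|\le C\Lambda/\sqrt{n_*}\to0 .$$

In particular $\phi>0$ on $J$. By (19), the variable $\Lambda^{2s}\sum x_k^{2s}\theta_k^2$ has mean at most $(1-\eta)Q+o(1)$. Its variance is $O(1/\Lambda)$. So $\phi\in\mathcal S(s,Q,M)$ with prior probability tending to one.

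Given an estimator, keep only its coefficients with $\eta\le x_k<1$, and project each onto the smallest interval supporting $\theta_k$. The squared error in these coefficients is at most the original loss, and at most $C\Lambda/n_*=O(\mathcal R_N)$. Densities outside the class therefore contribute $o(\mathcal R_N)$ to its Bayes risk.

Apply Lemma 4 with $g=\psi_k$ and $u^2=(1-2\eta)(1-\alpha/2)\sigma^2(\log N)/N$. Its hypothesis holds because $\log(1/\rho)\sim(1-\alpha/2)\log N$. Here $n\le n_*/(1-2\eta)$. Conditionally on the other coefficients, Lemma 5 thus applies to $\theta_k$ with

$$\mathcal I\le\frac{1+o(1)}{(1-2\eta)D},\qquad\mathcal J\le\frac{1+\eta}{D_k}\le\frac1{(1-2\eta)D(x_k^{-s}-1)}.$$

The Bayes risk for $\theta_k$ is at least $(1-2\eta-o(1))D\ell_k$, uniformly in $k$. Sum over $\eta\le x_k<1$, use (19), and let $\eta\to0$. ∎

## VI. CONCLUSION

The constant error of [5] can be supplemented by any independent noise satisfying (12), with a threshold satisfying (6), and the resulting rate is optimal over that class of noises. In Gaussian white noise, the minimax risk over Sobolev ellipsoids of order $s>1$ is given by Pinsker's formula with the sample size replaced by $n_*$.

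The estimators use the value of $\alpha$, the parameters of the smoothness class, and an upper bound on the noise level. Choosing these from the data is left open, as is the case of errors that depend on the signal. Our lower bounds concern noisy observations, and we make no claim of optimality for the rate in Example 3.
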